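# Localization and Poisson statistics of low Dirac modes in hot lattice QCD at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chiral random matrix models with a Matsubara frequency predict a gap in the Dirac spectrum above the critical temperature. We determine what takes the place of this gap in four-dimensional SU(3) lattice gauge theory with the Wilson action and staggered quarks, at fixed temporal extent $N_t$ and sufficiently large $\beta$. We consider a closed window inside $|\lambda|<\sin(\pi/N_t)$ if there are dynamical quarks, and inside $|\lambda|<\sin(\pi/3N_t)$ in the quenched theory. We prove that eigenvalues fill this window with positive density and that their eigenvectors are exponentially localized, uniformly in the quark masses $0\le m\le1$. Our main result concerns positive masses and the quenched theory: in every fixed interval of the window, the ratios of consecutive level spacings become those of a Poisson process as the spatial volume grows. No decay of gluonic correlations is assumed. The continuum limit, the mobility edge and the microscopic limit at the origin are not treated.

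## 1. Introduction

Random matrix theory describes the QCD Dirac spectrum in two ways. Correlations in the bulk are of Wigner–Dyson type [2], and in the chirally broken phase the smallest eigenvalues follow the chiral ensembles [3]. Jackson, Şener and Verbaarschot [1] asked how much of this survives heating. They studied a chiral random matrix shifted by the lowest Matsubara frequency [4], and showed that its microscopic spectral density does not change up to the critical temperature. Above that temperature the spectrum of the model splits into two bands with an empty gap between them. The gap depends on the phase of the Polyakov loop [5].

Simulations of the gauge theory show a different picture of the hot phase. The gap contains eigenvalues, their eigenvectors are localized, and their statistics are Poissonian [6, 7]; see [8] for a review and recent work. Bruckmann, Kovács and Schierenberg [9] proposed an explanation. An ordered Polyakov loop opens the Matsubara gap, and rare islands where the loop deviates trap modes inside it.

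We know of no proof of this picture. There are three obstacles.

1. The Polyakov loop has to be near the center of the group outside a sparse set. The deconfinement theorem of Borgs and Seiler [10] gives long-range order, but not this. The center is favored only by the one-loop potential [11].
2. The disorder is in the hopping terms, so eigenvalues are not monotone in it. It is also correlated, with no known rate of decay. The localization theorems for random magnetic fields in [12] concern abelian fields built from independent variables.
3. Poisson statistics is usually derived from Minami's estimate [13], which relies on an independent diagonal potential. The substitutes in [14] also use independent potentials.

In this paper we prove localization and Poisson statistics for the SU(3) theory at weak coupling and fixed $N_t$. On the lattice this is the limit of high temperature. Two algebraic observations replace monotonicity. First, the characteristic polynomial of the Dirac operator with a region removed is a Fourier coefficient of the full characteristic polynomial in the links of that region. Second, the links cannot move two levels in parallel unless they move neither.

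Several other ideas are borrowed. The combination of chessboard estimates [17] with a Gaussian approximation follows [18], and the expansion in an axial gauge follows [19]. Fractional moments were introduced in [15], and averages of determinants were used for non-monotone potentials in [16]. The two-box argument is from [21], and the last step of section 7 is in the spirit of Yomdin's quantitative Sard theorem [22].

Section 2 defines the model and states the results. Averages over links are studied in section 3, and the Polyakov loop in section 4. The resolvent is estimated in section 5, and localization follows in section 6. In section 7 we study how eigenvalues move with the links. The level statistics are obtained in section 8, and section 9 contains concluding remarks. Two facts about polynomials are proved in Appendix A, and reflection positivity in Appendix B.

## 2. Definition of the model and statement of the results

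The sites are $n=(t,x)$, with $t\in\mathbb Z/N_t\mathbb Z$ and $x\in\Lambda=(\mathbb Z/L\mathbb Z)^3$. Both $N_t\ge4$ and $L$ are even. We write $V=L^3$, and $|x-y|$ is the maximum-norm distance on $\Lambda$. For links $U_\mu(n)\in SU(3)$ the staggered operator is

$$
(D\psi)(n)=\frac12\sum_{\mu=0}^3\eta_\mu(n)\left[U_\mu(n)\psi(n+\hat\mu)-U_\mu(n-\hat\mu)^*\psi(n-\hat\mu)\right],\tag{2.1}
$$

with $\eta_\mu(n)=(-1)^{n_0+\dots+n_{\mu-1}}$ and antiperiodic boundary conditions in all four directions. We study the Hermitian operator $H=-iD$, whose spectrum is symmetric about zero. The links have the distribution

$$
\mathbb P(dU)=\frac1Z\,e^{-\beta S}\,w\,dU,\qquad S=\sum_p\Big(1-\tfrac13\mathrm{Re\,tr}\,U_p\Big),\qquad w=\prod_{f=1}^q\det(D+m_f).\tag{2.2}
$$

Here $dU$ is Haar measure, $q\ge0$ is an integer and $0\le m_f\le1$. The case $q=0$ is the quenched theory.

Let $\mathcal Z=\{1\}$ if $q\ge1$, and let $\mathcal Z$ be the center of SU(3) if $q=0$. The smallest Matsubara gap for a Polyakov loop in $\mathcal Z$ is

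$$
E_*=\sin\frac{\pi}{N_t}\quad(q\ge1),\qquad E_*=\sin\frac{\pi}{3N_t}\quad(q=0).
$$

Fix $0<E_1<E_*$ and put $I=[-E_1,E_1]$. The *column* over $x$ consists of the $N_t$ sites $(t,x)$, and $1_x$ is the projection on it. We denote spectral projections by $\Pi_\lambda$, the Hilbert–Schmidt norm by $\|\cdot\|_2$, and the number of eigenvalues in $J$ by $N_J$.

**Theorem 1.** *There is $\beta_0=\beta_0(N_t,q,E_1)$ with the following property. For each $\beta\ge\beta_0$ there are an integer $L_0$ and constants $C,c>0$, independent of the masses, such that for all multiples $L$ of $L_0$:*

*(a) For all $x,y\in\Lambda$,*

$$
\mathbb E\sum_{\lambda\in I}\|1_x\Pi_\lambda\|_2\,\|1_y\Pi_\lambda\|_2\le Ce^{-c|x-y|}.\tag{2.3}
$$

*(b) For every interval $J\subset I$ of positive length there is $c_J>0$ such that $\mathbb P(N_J\ge c_JV)\to1$ as $L\to\infty$. On the other hand, $\mathbb E N_I\le V\exp(-c_0(\log\beta)^6)$, with $c_0>0$ independent of $\beta$.*

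Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues in $J$, with spacings $\Delta_j=\lambda_{j+1}-\lambda_j$. For fixed $k\ge1$ put

$$
\sigma_j=\frac{(\Delta_j,\dots,\Delta_{j+k})}{\Delta_j+\dots+\Delta_{j+k}}.
$$

This is a point of the $k$-simplex, chosen arbitrarily if the denominator vanishes. It requires no unfolding. For a Poisson process it is uniformly distributed.

**Theorem 2.** *Let $\beta\ge\beta_0$, and let either $q=0$ or all $m_f>0$. Fix $k\ge1$ and an interval $J\subset I$ of positive length. As $L\to\infty$ through multiples of $L_0$, the empirical distribution of the $\sigma_j$ converges in probability to the uniform distribution on the simplex.*

For $k=1$, the ratio $r=\min(\Delta_j,\Delta_{j+1})/\max(\Delta_j,\Delta_{j+1})$ of [23] therefore has limiting density $2/(1+r)^2$ and mean $2\log2-1$. A spacing divided by the mean of $k+1$ consecutive spacings has a limiting law which tends to $e^{-s}ds$ as $k\to\infty$.

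**Notation.** For $\Omega\subset\Lambda$, let $H_\Omega$ be the compression of $H$ to the columns over $\Omega$. It has dimension $n_\Omega=3N_t|\Omega|$. It depends only on the *links of* $\Omega$, those with both ends over $\Omega$, which we denote by $U_\Omega$. We put $G_\Omega(E)=(H_\Omega-E)^{-1}$, with blocks $G_\Omega(x,y;E)$.

We fix $E_1<E_2<E_3<E_*$ and put $I'=[-E_2,E_2]$. In sections 3–5, unmarked constants $C,c$ depend only on $N_t,q,E_1$. From section 6 on they may depend on $\beta$, and in section 8 also on the masses.

## 3. Averages over links

**Lemma 3.** *Let $K\subset\Omega$ be a disjoint union of elementary squares in the $(1,2)$ plane, and let $z_1,\dots,z_p\in\mathbb C$. For any values of the links other than those of $K$,*

$$
\sup_{U_K}\Big|\prod_{i=1}^p\det(H_\Omega-z_i)\Big|\ \ge\ 2^{-p\,n_K}\Big|\prod_{i=1}^p\det(H_{\Omega\setminus K}-z_i)\Big|.
$$

*Proof.* Set all temporal links over $x\in K$ equal to $\mathrm{diag}(a_x,1,a_x^{-1})$. In each time slice, orient each of the squares cyclically and set its four links equal to $\mathrm{diag}(b^{-1},b,1)$, with a separate variable $b$ for each square and slice. Set the other links of $K$ equal to 1. Each determinant is now a Laurent polynomial in the phases $a_x$ and $b$.

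Exactly $2N_t$ matrix elements are proportional to $a_x$: the forward temporal hops of color 1 and the backward hops of color 3. They form two cycles which cover these two colors in the column. The highest possible power, $a_x^{2N_t}$, uses all of them. Its coefficient is, up to a phase, $2^{-2N_t}$ times the determinant with these rows and columns deleted.

After this has been done for every $x\in K$, only color 2 is left over $K$. Four of the remaining matrix elements are proportional to a given $b$, and they form a cycle around the square. The coefficient of $b^4$ deletes color 2 there, with a factor of modulus $2^{-4}$.

We end with $2^{-n_K}\det(H_{\Omega\setminus K}-z_i)$, up to a phase. Taking the coefficient of the highest possible power is multiplicative, and a Fourier coefficient is bounded by the supremum. ∎

The determinants and the weight $w$ are polynomials of bounded degree in each link. By Lemma A.1 there is $s_0>0$ such that every such polynomial $F\not\equiv0$ in $k$ links satisfies

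$$
\int|F|^{-s_0}dU\le C^k(\sup|F|)^{-s_0},\qquad \int_B|F|\,dU\ge C^{-k}|B|^{1+1/s_0}\sup|F|.\tag{3.1}
$$

Here $B$ is any measurable set and $|B|$ is its Haar measure. With Lemma 3 this gives

$$
\int dU_K\,\mathcal D(K)^{s_0}\le C^{|K|},\qquad \mathcal D(K)=\left|\frac{\det(H_{\Omega\setminus K}-E)}{\det(H_\Omega-E)}\right|.\tag{3.2}
$$

The choice $K=\Omega$ shows that a fixed $E$ is almost surely not an eigenvalue.

Next fix all links but $k$. Take for $B$ a product of balls of radius $1/\beta$ around a minimum of $S$. On $B$ the function $\beta S$ varies by at most $Ck$, so (3.1) gives

$$
\int e^{-\beta S}w\,dU\ \ge\ \beta^{-Ck}\,\sup e^{-\beta S}\,\sup w.\tag{3.3}
$$

Thus **the conditional density of any $k$ links, given the others, is at most $\beta^{Ck}$**, for all masses. By (3.1), a nonempty open set of values of these links also has conditional probability bounded below, by a positive number which depends only on the set and on $\beta$.

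## 4. The Polyakov loop at weak coupling

Let $\ell$ be the least multiple of 4 above $(\log\beta)^2$, and put $L_0=2\ell$. Tile $\Lambda$ by cubes of side $\ell/2$, called *cells*. A *block* is a cube of $2\times2\times2$ cells. The blocks form eight partitions of $\Lambda$.

A block is *bad* if one of its plaquettes has $\|U_p-1\|>\beta^{-2/5}$, or if one of its Polyakov loops is farther than $\delta$ from $\mathcal Z$. A cell is *bad* if it lies in a bad block, and *good* otherwise. The constant $\delta$ is fixed by the next lemma.

**Lemma 4.** *If $\delta$ is small and $\beta$ is large, then for every union $\Omega$ of good cells the operator $H_\Omega$ has no spectrum in $[-E_3,E_3]$. Moreover, for a constant $\gamma>0$,*

$$
\|G_\Omega(x,y;E)\|\le Ce^{-\gamma|x-y|}\qquad(E\in I').\tag{4.1}
$$

*Proof.* Split $H_\Omega=H_t+H_s$ into temporal and spatial hops. Suppose the Polyakov loop of a column has eigenvalues $e^{i\theta_a}$. Then $H_t$ has the eigenvalues $\sin[(\pi+\theta_a+2\pi j)/N_t]$ in that column, so $H_t^2\ge(E_*-C\delta)^2$.

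The spatial phases $\eta_i$ anticommute with the time shift. Hence $\{H_t,H_s\}$ consists of commutators of covariant shifts, and its norm is at most $C\max\|U_p-1\|\le C\beta^{-2/5}$. Therefore $H_\Omega^2\ge H_t^2-C\beta^{-2/5}>E_3^2$. The bound (4.1) is the Combes–Thomas estimate for an operator of finite range with a gap [24]. ∎

**Proposition 5.** *For large $\beta$, any $k$ given cells are all bad with probability at most $e^{-c\ell^3k}$.*

*Proof.* If $k$ cells are bad, then at least $k/64$ of the at most $8k$ blocks containing them are bad and belong to one partition. There are at most $2^{8k}$ choices for these blocks. By the chessboard estimate (Appendix B), it is therefore enough to prove

$$
\mathbb P(\text{all blocks of one partition are bad})^{1/N_b}\le e^{-c\ell^3},\qquad N_b=(L/\ell)^3.\tag{4.2}
$$

*Step 1: reduction to one block.* Let $m_0>0$ be a small constant, chosen at the end. Replacing each $m_f$ by $m_f'=\max(m_f,m_0)$ increases $w$. Removing the hops between blocks then changes $\log w$ by at most $C\ell^2/m_0$ per block, because $\|(D+m_f')^{-1}\|\le1/m_0$ along the linear interpolation. We also drop the plaquettes between blocks. This gives

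$$
Z\,\mathbb P(\text{all bad})\le\big(e^{C\ell^2/m_0}z_{\rm bad}\big)^{N_b}.
$$

Here $z_{\rm bad}$ is the integral of (2.2), without $1/Z$, over the bad configurations of one block with free spatial boundaries and masses $m_f'$.

For a lower bound on $Z$, define the *core* of a block by removing a boundary layer of thickness 2. Apply (3.3) and Lemma 3 to the complement of the cores. At the cost of a factor $\beta^{-C\ell^2}$ per block, this replaces $w$ by the product of the determinants of the cores, with the true masses.

Now cut the torus into slabs of thickness $\ell$. The partition function is $\mathrm{tr}(\mathcal T\mathcal K)^{L/\ell}$, where the operators act on functions of the links in one layer. The kernel $\mathcal T$ of a slab is real and symmetric. The kernel $\mathcal K$ of the plaquettes between slabs is the projection on gauge-invariant functions, times a product of convolutions with the positive-definite class function $\kappa(U)=e^{-\beta(1-\mathrm{Re\,tr}\,U/3)}$.

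Thus $\mathcal K\ge0$, and the constant function is an eigenvector of $\mathcal K$ with eigenvalue $\kappa_0=(\int\kappa)^{3N_tL^2}\ge\beta^{-CL^2}$. Since $L/\ell$ is even,

$$
\mathrm{tr}(\mathcal K^{1/2}\mathcal T\mathcal K^{1/2})^{L/\ell}\ge\big(\kappa_0\langle1,\mathcal T1\rangle\big)^{L/\ell}.
$$

The number $\langle1,\mathcal T1\rangle$ is the partition function of a free slab. Repeating the argument in the other two directions gives $Z\ge(\beta^{-C\ell^2}z_0)^{N_b}$. Here $z_0$ is the partition function of one free block with the determinants of its core.

As $\ell\gg\log\beta$, it remains to show that $z_{\rm bad}/z_0\le e^{-c\ell^3}$.

*Step 2: Gaussian approximation.* In each time slice of the block, set the links of a comb-shaped spanning tree equal to 1. Do the same for the first $N_t-1$ temporal links over its root, and call the last one $P$. Write the other spatial links as $e^{iA_t}$. Write the other temporal links as $e^{i\phi_t}$, or as $e^{i\phi_t}P$ in the last slice.

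Each of these links is tied to a gauge-fixed link, or to $P$, by a strip of at most $3\ell$ plaquettes. So if all plaquettes are within $\beta^{-2/5}$ of 1, then $|A|,|\phi|\le C\ell\beta^{-2/5}$, and all Polyakov loops are within $o(1)$ of $P$. In this region $\beta S=\beta\mathcal Q_P+O(\ell^6\beta^{-1/5})$, with

$$
\mathcal Q_P=\frac16\sum_t\left(\|\mathrm{curl}\,A_t\|^2+\|A_{t+1}-A_t-d\phi_t\|^2\right),\qquad A_{N_t}=PA_0P^{-1}.
$$

The linearized strip argument shows that the least eigenvalue of $\mathcal Q_P$ is at least $\ell^{-C}$.

In the same region, up to factors $1+o(1)$, the Haar density is constant and the determinants with masses $m_f'$ equal their value $f(P)$ at $A=\phi=0$. Let $g(P)=\int e^{-\beta\mathcal Q_P}dA\,d\phi$, with the constant Haar density included. Configurations with a larger plaquette have $\beta S\ge c\beta^{1/5}$. Hence

$$
z_{\rm bad}\le2\sup_{\mathrm{dist}(P,\mathcal Z)\ge\delta/2}g(P)f(P)+C^{\ell^3}e^{-c\beta^{1/5}}.\tag{4.3}
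$$

For $z_0$ we keep only $\|P-1\|\le1/\beta$ and $|A|,|\phi|\le\beta^{-2/5}$, which carries almost all of the Gaussian measure. In this region $H$ has a gap. At $P=1$, $A=\phi=0$, the gap persists when spatial hops are switched off. Passing from the core to the block, and from $m_f$ to $m_f'$, thus changes the logarithm of the determinants by at most $C\ell^2+Cm_0^2\ell^3$. We obtain

$$
z_0\ge c\,\beta^{-8}e^{-C\ell^2-Cm_0^2\ell^3}g(1)f(1)\ge\beta^{-C\ell^3}.\tag{4.4}
$$

In particular the last term of (4.3) is negligible.

*Step 3: the one-loop potential.* Write $A_t=A_t^\perp+d\chi_t$, with $A_t^\perp$ orthogonal to gradients and $\chi_t=0$ at the root. The Jacobian of $A_t\mapsto A^\perp_t$ does not depend on $P$, and a shift of $\phi_t$ absorbs $\chi_{t+1}-\chi_t$. The $\phi$ integral is then independent of $P$.

There are at least $\ell^3$ transverse spatial modes. On them $\mathrm{curl}^*\mathrm{curl}$ has bounded positive eigenvalues, which we write as $2\cosh\omega_j-2$. Taking the product over Matsubara frequencies gives

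$$
\frac{g(P)}{g(1)}=\prod_{j,\alpha}\left(1+\frac{1-\cos\alpha}{\cosh N_t\omega_j-1}\right)^{-1/2},
$$

where $e^{i\alpha}$ runs over the eight eigenvalues of $\mathrm{Ad}\,P$.

For $A=\phi=0$ the temporal and spatial parts of $H$ anticommute. Let $h_j$, $j\le\ell^3$, be the eigenvalues of the free three-dimensional staggered operator on the block, and put $\sinh^2\omega_{jf}=h_j^2+m_f'^2$. The same product formula gives

$$
\frac{f(P)}{f(1)}=\prod_{j,f,a}\left(1-\frac{1-\cos\theta_a}{\cosh N_t\omega_{jf}+1}\right),
$$

where $e^{i\theta_a}$ are the eigenvalues of $P$.

Both ratios are at most 1. If $\mathrm{dist}(P,\mathcal Z)\ge\delta/2$, then the first is at most $e^{-c\ell^3}$ when $q=0$, and the second is at most $e^{-c\ell^3}$ when $q\ge1$. This $c$ does not depend on $m_0$. We choose $m_0$ with $Cm_0^2<c/2$. Then (4.3) and (4.4) give (4.2). ∎

## 5. The resolvent inside the gap

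The next estimate allows a random energy. This will replace the independence of distant regions.

**Proposition 6.** *For large $\beta$ there are $s\in(0,1)$, $\mu>0$ and $C_\beta$ with the following property. Let $\Omega$ be a union of cells. Let $E\in I'$ be any measurable function of the links other than those of $\Omega$. Then*

$$
\mathbb E\,\|G_\Omega(x,y;E)\|^s\le C_\beta e^{-\mu|x-y|},\tag{5.1}
$$

$$
\mathbb P\big(\mathrm{dist}(E,\mathrm{spec}\,H_\Omega)\le\tau\big)\le C_\beta|\Omega|\,\tau^s\qquad(\tau>0).\tag{5.2}
$$

*Proof.* Let $\mathcal B$ be the union of the bad cells of $\Omega$, and $\mathcal G=\Omega\setminus\mathcal B$. Consider the Schur complement

$$
M=H_{\mathcal B}-E-H_{\mathcal{BG}}\,G_{\mathcal G}(E)\,H_{\mathcal{GB}}.
$$

Its indices $u,v$ label time, position and color, and $|u-v|$ is their spatial distance. By (4.1), $|M(u,v)|\le Ce^{-\gamma|u-v|}$. The resolvent $G_\Omega$ equals $G_{\mathcal G}$, plus $M^{-1}$ multiplied on both sides by kernels bounded by $Ce^{-\gamma|\cdot|}$. So it is enough to estimate $M^{-1}$.

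By Cramer's rule,

$$
M^{-1}(u,v)\det M=\sum_{\pi:\ \pi(v)=u}\mathrm{sgn}(\pi)\prod_{i\ne v}M(i,\pi(i)).
$$

For each $\pi$, join the cell of $i$ to that of $\pi(i)$ for all $i\neq v$. Let $X$ be the connected component of the cell of $u$. It contains the cell of $v$, and $\pi$ preserves it. For given $X$, the sum over $\pi$ outside $X$ is $\det M_{\mathcal B\setminus X}$. By the Schur formula,

$$
\left|\det M_{\mathcal B\setminus X}/\det M\right|=\mathcal D(X).
$$

Let $T(X)$ be the least total length of a tree joining the cells of $X$, where an edge has as its length the distance between its two cells. Inside $X$ we use half of the exponential decay to extract $e^{-\gamma T(X)/2}$. We bound the remaining sum by the product of the row sums. This yields

$$
|M^{-1}(u,v)|\le\sum_{X\ni u,v}\mathbf 1\{X\subset\mathcal B\}\;C^{n_X}e^{-\gamma T(X)/2}\,\mathcal D(X).\tag{5.3}
$$

Suppose $X$ has $k$ cells. Condition on the links other than those of $X$; this fixes $E$. By (3.2) and the bound on conditional densities, $\mathbb E\,\mathcal D(X)^{s_0}\le\beta^{C\ell^3k}$. Take $s=c_1/\log\beta\le s_0/2$. Hölder's inequality and Proposition 5 give

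$$
\mathbb E\left[\mathbf 1\{X\subset\mathcal B\}\,C^{sn_X}\mathcal D(X)^s\right]\le e^{-c\ell^3k/2}\,e^{Cc_1\ell^3k}\le e^{-c\ell^3k/4}
$$

for a small constant $c_1$.

We have $|u-v|\le T(X)+\ell k$. Counting rooted trees shows that the sum of $e^{-s\gamma T(X)/4}$ over sets of $k$ cells containing $u$ is at most $(Cs^{-3})^k$. Raise (5.3) to the power $s$ term by term. The result is

$$
\mathbb E\left[\mathbf 1\{u,v\in\mathcal B\}\,|M^{-1}(u,v)|^s\right]\le e^{-s\gamma|u-v|/4}\sum_{k\ge1}\left(Cs^{-3}e^{s\gamma\ell}e^{-c\ell^3/4}\right)^k.
$$

The series converges for large $\beta$. This proves (5.1) with $\mu=s\gamma/4$. Finally, $\|G_\Omega\|^s\le\sum_{x,y}\|G_\Omega(x,y)\|^s$, so (5.2) follows from Markov's inequality. ∎

## 6. Localization and the spectral density

We prove (2.3) for every $H_\Omega$, with $\Omega$ a union of cells and with constants independent of $\Omega$. The sum in (2.3) never exceeds $3N_t$. We may therefore assume that $\rho=|x-y|/3$ is large.

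Let $\Omega_x$ be the union of the cells of $\Omega$ which meet the ball of radius $\rho$ about $x$, and define $\Omega_y$ likewise. These sets are disjoint. Put

$$
\Gamma_x(E)=\sum_z\|G_{\Omega_x}(x,z;E)\|,
$$

where $z$ runs over the points of $\Omega_x$ adjacent to $\Omega\setminus\Omega_x$.

Let $a=\mu/4$, and take a grid in $I$ of spacing $e^{-a\rho}$. By (5.1), outside an event of probability $Ce^{-c\rho}$, both $\Gamma_x$ and $\Gamma_y$ are at most $e^{-a\rho}$ on the whole grid. The resolvent identity then gives

$$
\Gamma_x(E)\le C\rho^3e^{-a\rho/2}\quad\text{if }E\in I\text{ and }\mathrm{dist}(E,\mathrm{spec}\,H_{\Omega_x})\ge e^{-a\rho/4},\tag{6.1}
$$

and likewise for $y$.

Next apply (5.2) to $\Omega_y$, taking for $E$ each eigenvalue of $H_{\Omega_x}$ in $I'$. Outside another event of probability $Ce^{-c\rho}$, no point of $I$ is within $e^{-a\rho/4}$ of both spectra.

Every eigenvalue $\lambda\in I$ of $H_\Omega$ now satisfies the condition in (6.1) for $x$ or for $y$. In the first case the eigenvalue equation gives

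$$
\|1_x\Pi_\lambda\|_2\le C\rho^3e^{-a\rho/2}\sum_{z}\|1_z\Pi_\lambda\|_2,
$$

with $z$ running over the outer neighbors of $\Omega_x$. The second case is symmetric. By the Cauchy–Schwarz inequality, $\sum_\lambda\|1_z\Pi_\lambda\|_2\|1_y\Pi_\lambda\|_2\le3N_t$. Summing over $\lambda$ proves (2.3), and with it Theorem 1(a).

A normalized eigenvector has norm at least $|\Omega|^{-1/2}$ in some column, which we call its *center*. Markov's inequality applied to (2.3) gives the form we use below.

**Corollary 7.** *Let $\rho\ge C\log|\Omega|$. With probability at least $1-C|\Omega|^2e^{-c\rho}$, every normalized eigenvector of $H_\Omega$ with eigenvalue in $I$ has norm at most $e^{-c\rho}$ outside the ball of radius $\rho$ about its center.*

*Proof of Theorem 1(b).* By Lemma 4 and interlacing, $N_I$ is at most the dimension of the bad cells. Proposition 5 then gives the upper bound.

For the lower bound, let $E$ be the midpoint of $J$, and choose $\theta$ with $\sin[(\pi+\theta)/N_t]=E$. Consider a cube in which the links are flat, with Polyakov loop $\mathrm{diag}(e^{i\theta},e^{-i\theta},1)$. Take the corresponding temporal mode, multiplied by a slowly varying spatial cutoff. If the side of the cube is a large constant depending on $J$, this gives a unit vector with $\|(H-E)\psi\|<|J|/4$. The bound $|J|/2$ holds on an open set of links of the cube.

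By section 3, this open set has conditional probability bounded below, whatever the other links are. Place a number of order $V$ of such cubes apart from each other. The number of successes dominates a binomial variable. The corresponding vectors have disjoint supports, and so do their images under $H-E$. The min-max principle gives at least as many eigenvalues in $J$. ∎

## 7. Motion of the eigenvalues

From now on $V\to\infty$. Put

$$
R=(\log V)^{1/10},\qquad\varepsilon=V^{-1/10}.
$$

Let $Q$ be a cube of cells whose side $r$ lies between $(\log V)^3$ and $2(\log V)^3$. Put $n=n_Q$, so that $n^C$ is a power of $\log V$. In this section $\lambda_1\le\dots\le\lambda_n$ are all the eigenvalues of $H_Q$, and $\Pi_j$ is the spectral projection of $\lambda_j$.

Fix a basis of the traceless Hermitian $3\times3$ matrices whose elements have eigenvalues $1,-1,0$. A *direction* $\alpha=(e,T)$ consists of a link $e$ of $Q$ and an element $T$ of this basis. It generates the *circles* $U_e\mapsto e^{i\theta T}U_e$ and a derivative $\partial_\alpha$.

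Outside a null set of links, the multiplicities are locally constant and

$$
\Pi_j(\partial_\alpha H_Q)\Pi_j=(\partial_\alpha\lambda_j)\Pi_j .
$$

By Lemma A.2, almost every circle splits into at most $n^C$ arcs on which the following functions are analytic and monotone:

$$
\lambda_j,\qquad\lambda_j-\lambda_k,\qquad\partial_{\alpha'}\lambda_j,\qquad\text{the real and imaginary parts of the entries of }\Pi_j.\tag{7.1}
$$

We call $\lambda_j$ *flat* if $|\partial_\alpha\lambda_j|\le\varepsilon$ for every $\alpha$. We call it *regular* if it is not flat and $|\lambda_j-\lambda_k|>V^{-1/2}$ for all $k\ne j$.

**Proposition 8.** *With probability tending to one, uniformly in the position of $Q$, all eigenvalues of $H_Q$ in $I$ are regular.*

We begin with the algebraic fact that replaces Minami's estimate. For two vectors $\psi_1,\psi_2$ and a link $e$, the $2\times2$ matrix $\langle\psi_i,\partial_{(e,T)}H\,\psi_j\rangle$ equals, up to a factor $\pm\frac12$,

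$$
\Phi(T)=X^*TY+Y^*TX .
$$

Here the $3\times2$ matrices $X$ and $Y$ contain the values of $\psi_1,\psi_2$ at the two ends of $e$, transported to the same end. Write $\Phi^\circ$ for the traceless part of $\Phi$.

**Lemma 9.** *If $\|\Phi^\circ(T)\|\le\zeta$ for all traceless Hermitian $T$ of norm at most 1, then $\|\Phi(T)\|\le12\zeta$ for all Hermitian $T$ of norm at most 1.*

*Proof.* For a unit vector $\xi\in\mathbb C^3$ the matrix $\xi\xi^*-\frac13$ is traceless. Hence $\|\Phi^\circ(\xi\xi^*)-\Phi^\circ(\frac13)\|\le\zeta$.

Let $u,v$ be any orthonormal basis of $\mathbb C^2$. Since there are three colors, we can choose $\xi$ orthogonal to both $Xu$ and $Yu$. Then $u^*\Phi(\xi\xi^*)v=0$, and so $|u^*\Phi^\circ(\frac13)v|\le\zeta$. The basis was arbitrary, so $\|\Phi^\circ(\frac13)\|\le\zeta$. Consequently $\|\Phi^\circ(\xi\xi^*)\|\le2\zeta$ for every $\xi$.

The matrix $\Phi(\xi\xi^*)$ has the form $pp'^*+p'p^*$, and its determinant is therefore at most zero. Its scalar part is thus bounded by its traceless part, which gives $\|\Phi(\xi\xi^*)\|\le4\zeta$. The spectral decomposition of $T$ finishes the proof. ∎

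*Proof of Proposition 8.*

*Step 1: close levels are flat.* Suppose $\lambda_{j+1}-\lambda_j\le V^{-1/2}$, and compress $\partial_\alpha H_Q$ to two orthonormal eigenvectors for these levels. If the levels coincide, the compression is scalar. Otherwise its diagonal entries differ by $\partial_\alpha(\lambda_{j+1}-\lambda_j)$. Differentiating $H_Q\Pi_j=\lambda_j\Pi_j$ shows that its off-diagonal entries are at most $V^{-1/2}\|\partial_\alpha\Pi_j\|$.

By the monotonicity in (7.1), on almost every circle

$$
\int d\theta\;\mathbf 1\{\lambda_{j+1}-\lambda_j\le V^{-1/2}\}\Big(|\partial_\alpha(\lambda_{j+1}-\lambda_j)|+V^{-1/2}\|\partial_\alpha\Pi_j\|\Big)\le n^CV^{-1/2}.
$$

The conditional density of one link is bounded. Sum over $j$ and $\alpha$ and apply Markov's inequality. With probability tending to one, all these compressions are within $V^{-1/4}$ of scalars. By Lemma 9 both levels are then flat. It remains to exclude flat levels in $I$.

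*Step 2: every level belongs to a small region.* For $x\in Q$, let $K(x)$ be the union of the cells of $Q$ which meet the ball of radius $R$ about $x$. Note that $R\gg\log n$.

By Corollary 7, with probability tending to one, each eigenvalue $\lambda_j\in I$ is within $Ce^{-cR}$ of the spectrum of some $H_{K(x)}$. We may assume $c\le1$. Apply (5.2) to $Q\setminus K(x)$, at the eigenvalues of $H_{K(x)}$ in $I'$. With probability tending to one, for all $x$, these eigenvalues are at distance at least $e^{-cR/2}$ from the spectrum of $H_{Q\setminus K(x)}$. So each $\lambda_j\in I$ satisfies

$$
\mathrm{dist}(\lambda_j,\mathrm{spec}\,H_{Q\setminus K})\ge e^{-R}\tag{7.2}
$$

for one of at most $n$ sets $K$, each with $|K|\le CR^3$.

*Step 3: flat levels are rare.* Fix $j$, $K$ and the links other than those of $K$. Let $\mathcal A$ be the set of $U_K$ for which $\lambda_j$ is flat and (7.2) holds. Let $d\le CR^3$ be the number of directions belonging to $K$, and put

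$$
\zeta=V^{-s_0/(40d)}\le\exp\big(-c(\log V)^{7/10}\big).
$$

We claim that the Haar measure of $\mathcal A$ is at most $n^C\zeta$.

Draw $U_K$ from Haar measure and $\theta$ uniformly from $[-\zeta,\zeta]^d$. Move through the $d$ directions in turn, by the amounts $\theta_1,\dots,\theta_d$, and call the endpoint $U_K^\theta$. Each leg of this path starts at a Haar-distributed point. By (7.1), flatness of $\lambda_j$ switches at most $n^C$ times on a circle. The probability that it switches somewhere on the path is thus at most $n^C\zeta$.

Suppose that the measure of $\mathcal A$ is more than twice this bound. Then there is a point $U_K\in\mathcal A$ from which $\lambda_j$ stays flat along the path for at least half of all $\theta$. Put $E=\lambda_j(U_K)$. For these $\theta$ we have $|\lambda_j(U_K^\theta)-E|\le d\zeta\varepsilon\le\varepsilon$. The map $\theta\mapsto U_K^\theta$ is injective, with Jacobian at least $c^d$. Hence

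$$
\mathrm{Haar}\{U_K':\mathrm{dist}(E,\mathrm{spec}\,H_Q)\le\varepsilon\}\ge\tfrac12(c\zeta)^d\ge e^{-CR^3}V^{-s_0/40}.\tag{7.3}
$$

Now let $M$ be the Schur complement of $H_Q-E$ on $K$. The operator $H_{Q\setminus K}$ does not depend on $U_K'$, so (7.2) gives $\|M\|\le Ce^R$. On the set in (7.3) we have $\|G_Q(E)\|\ge1/\varepsilon$. This forces the least singular value of $M$ to be at most $Ce^{2R}\varepsilon$. Therefore

$$
\mathcal D(K)^{-1}=|\det M|\le e^{CR^4}\varepsilon .
$$

By (3.2), the set in (7.3) has measure at most $e^{CR^4}V^{-s_0/10}$. Since $R^4=o(\log V)$, this contradicts (7.3) and proves the claim.

The conditional density of $U_K$ is at most $e^{CR^3}$. Summing over $j$ and $K$, we find that a flat level satisfying (7.2) exists with probability at most

$$
n^C\exp\big(C(\log V)^{3/10}-c(\log V)^{7/10}\big)\to0.\qquad∎
$$

## 8. The large-volume limit of the level statistics

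We now prove Theorem 2. Let $F$ be continuous on the simplex, with uniform average $\bar F$. For a finite collection $\Xi$ of real points put

$$
W(\Xi)=\sum_j\big(F(\sigma_j)-\bar F\big).
$$

Inserting or deleting a point changes $W$ by $O(1)$. By Theorem 1(b), it suffices to show that $W=o(V)$ in probability for the eigenvalues of $H$ in $J$.

*Reduction to cubes.* Place cubes $Q$ as in section 7 at mutual distances of at least $(\log V)^2$, so that they cover all but $o(V)$ points of $\Lambda$. Let $H'$ be $H$ without the hops across their faces. The rank of $H-H'$ is $o(V)$.

Apply Corollary 7 to $\Lambda$ with $\rho=(\log V)^{3/2}$, and fix an orthonormal eigenbasis of $H$. Eigenvectors with eigenvalue in $J$ and center within $2\rho$ of a face have half of their weight on a fixed set of $o(V)$ columns. There are thus only $o(V)$ of them. The other eigenvectors with eigenvalue in $J$ satisfy $\|(H'-\lambda)\psi\|\le Ce^{-c\rho}$.

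A perturbation of $H'$ of norm at most $V^{-10}$ turns all the latter into exact eigenvectors. By Weyl's inequality, their eigenvalues can be matched injectively to eigenvalues of $H'$ within $V^{-10}$.

The numbers of eigenvalues of $H$ and $H'$ in $J$ differ by $o(V)$. By (5.2), applied in each cube, only $o(V)$ eigenvalues of $H'$ are within $V^{-10}$ of the endpoints of $J$, in expectation. Let $\Xi$ be the collection of the regular eigenvalues in $J$ of all the $H_Q$. With Proposition 8 we conclude:

> With probability tending to one, after $o(V)$ points are deleted from each, $\Xi$ and the spectrum of $H$ in $J$ differ by displacements of at most $V^{-10}$.

It is therefore enough to show that $W(\Xi)=o(V)$ and that only $o(V)$ spacings of $\Xi$ are below $V^{-2}$.

*Conditional independence.* Condition on all links which belong to no cube. The Wilson weight then factorizes over the cubes.

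For $m>0$ the kernel of $(D+m)^{-1}$ decays exponentially in every configuration. So the mixed derivatives of $\log w$ with respect to links in different cubes are at most $Ce^{-c(\log V)^2}$. Up to a uniform error $o(1)$, it follows that $\log w$ is a sum of functions of single cubes. These are obtained by setting the links of the other cubes equal to 1.

At the cost of a factor $1+o(1)$ in the density, we may thus take the cubes to be independent. The logarithm of the density of each cube is Lipschitz in each link, with a bounded constant.

*The intensity is smooth.* The regular eigenvalues of one cube have a conditional intensity with a density $h_Q$ on $\mathbb R$, and

$$
\mathrm{Var}(h_Q)\le n^C/\varepsilon\le V^{1/5},\tag{8.1}
$$

where $\mathrm{Var}$ denotes total variation.

To see this, classify the regular eigenvalues by their index $j$ and by the first direction $\alpha$ with $|\partial_\alpha\lambda_j|>\varepsilon$. Decompose the measure into the circles of $\alpha$. On a circle, the angle $\theta$ has a bounded Lipschitz density $p(\theta)$. By (7.1), the class in question is a union of at most $n^C$ arcs, on which $\lambda_j$ and $\partial_\alpha\lambda_j$ are monotone. Each arc contributes the density $p/|\partial_\alpha\lambda_j|$. Its variation, including the jumps at the ends, is at most $C/\varepsilon$. This proves (8.1).

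*Comparison with uniform points.* Divide $J$ into equal bins of length $u$, with $\frac12V^{-9/10}\le u\le V^{-9/10}$. A cube has at most one regular eigenvalue in each bin.

Consider one bin $B$. We couple the contribution of $Q$ to a point which is present with the same probability and is uniform in $B$. We do this independently for the different cubes. The coupling fails with probability at most $u\,\mathrm{Var}_B(h_Q)$. By (8.1), the expected number of failures, summed over all bins and cubes, is at most $uV^{6/5}\le V^{3/10}$.

Given their number $N_B$, the new points in $B$ are independent and uniform. Their spacings are then proportional to independent exponential variables. The terms $F(\sigma_j)-\bar F$ inside the bin are bounded and centered, and they are $k$-dependent. Their sum has expected modulus at most $C\sqrt{N_B}$.

There are $O(V^{9/10})$ bins, and $\sum_BN_B\le CV$. Only $O(V^{9/10})$ terms of $W$ involve more than one bin. By the Cauchy–Schwarz inequality,

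$$
\mathbb E|W(\Xi)|\le C\left(V^{19/20}+V^{9/10}+V^{3/10}\right)=o(V).
$$

No independence between different bins has been used. Finally, the expected number of spacings below $V^{-2}$ is at most

$$
C\,\mathbb E\sum_BN_B^2\,V^{-2}/u+O(V^{9/10})=O(V^{9/10}).
$$

This proves Theorem 2. ∎

## 9. Conclusions

In hot SU(3) lattice gauge theory at weak coupling, the Matsubara gap of the random matrix model [1] survives only as a region of very low spectral density. This region does contain eigenvalues. Their eigenvectors are localized, and for massive quarks or in the quenched theory their statistics are Poissonian. This establishes, in the stated regime, the picture found numerically in [6, 7] and explained in [9].

The proof uses little information about the gauge field. It needs a Peierls bound for the Polyakov loop and control of the conditional law of finitely many links. It needs neither a gluonic mass gap nor uniqueness of the infinite-volume state.

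Several questions remain open.

- The threshold $\beta_0$ depends on $N_t$, so nothing is claimed about the continuum limit.
- Reflection positivity restricts us to an integer number of staggered fields, which excludes rooted determinants.
- In the quenched theory we do not reach the range between $\sin(\pi/3N_t)$ and $\sin(\pi/N_t)$ in the real center sector. It would require control of bubbles of the other sectors.
- We do not prove that higher modes are extended.
- Theorem 2 concerns intervals of fixed length. It does not determine the law of the smallest eigenvalues, which would be the high-temperature counterpart of the microscopic limit in [1].

## Appendix A: Two facts about polynomials

**Lemma A.1.** *Let $F\not\equiv0$ be a function on $SU(3)^k$. Suppose it is a polynomial of degree at most $d_0$ in the entries of each variable and their conjugates. Then (3.1) holds, with $s_0$ and $C$ depending only on $d_0$.*

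*Proof.* A trigonometric polynomial of degree at most $d$ has modulus $|a|\prod_i|e^{i\theta}-z_i|$, with at most $2d$ factors. Its supremum is at most $|a|\prod_i(1+|z_i|)$. The integral of $\big(|e^{i\theta}-z|/(1+|z|)\big)^{-1/2}$ is bounded uniformly in $z$. Hölder's inequality gives the first bound of (3.1) in one angle, with $s_0=1/(4d)$.

The group SU(3) has a parametrization by eight angles in which the matrix entries are trigonometric polynomials and the Haar density is bounded [25]. Apply the one-angle bound to the $8k$ angles in turn, each time replacing the angle by its value at a maximum of $|F|$. This proves the first bound.

The second bound follows from the first and Hölder's inequality,

$$
|B|\le\Big(\int_B|F|\Big)^{s_0/(1+s_0)}\Big(\int|F|^{-s_0}\Big)^{1/(1+s_0)}.\qquad∎
$$

**Lemma A.2.** *Almost every circle splits into at most $n^C$ arcs on which the functions (7.1) are analytic and weakly monotone.*

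*Proof.* The entries of $H_Q$ and $\partial_{\alpha'}H_Q$ are rational functions of $\tau=\tan(\theta/2)$ of degree at most 2. Let $p(\tau,\lambda)$ be the square-free part of the characteristic polynomial, with denominators cleared. It has degree $O(n)$. Away from the $O(n^2)$ zeros of its discriminant, the multiplicities are constant and the roots are analytic.

There $\Pi_j$ is the polynomial $p(\tau,\lambda)/[(\lambda-\lambda_j)\,\partial_\lambda p(\tau,\lambda_j)]$ evaluated at $\lambda=H_Q$. On almost every circle we also have $\partial_{\alpha'}\lambda_j=\mathrm{tr}(\Pi_j\partial_{\alpha'}H_Q)/\mathrm{tr}\,\Pi_j$. So the derivative $y$ of any function in (7.1) is rational in $\tau,\lambda_j,\lambda_k$, of degree at most $n^C$. Its denominator is a product of powers of $1+\tau^2$ and of values of $\partial_\lambda p$ at roots.

Taking the product over all pairs of roots gives a nonzero polynomial equation $\mathcal R(\tau,y)=0$ of degree at most $n^C$. Divide out the powers of $y$. On any arc where $y\not\equiv0$, its zeros lie among those of the nonzero polynomial $\mathcal R(\tau,0)$. Since there are at most $n^C$ functions, the lemma follows. ∎

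## Appendix B: Reflection positivity

The property is well known [20], and we verify it for (2.2). The signs in (2.1), including the boundary signs, form a $\mathbb Z_2$ gauge field. It has flux $-1$ through every plaquette and holonomy $-1$ around every straight line. Hence $w$ is invariant under lattice translations and reflections. Likewise, the determinant on a cube is invariant under the reflections of that cube.

Consider the reflection $\vartheta:x_1\mapsto1-x_1$. For gauge-invariant observables we may set the links which cross its two planes equal to 1. Choose signs such that $\eta_1=1$, the other $\eta_\mu$ are proportional to $(-1)^{x_1}$, and the boundary sign sits on the plane opposite to $x_1=\frac12$. Identifying the two halves by $\vartheta$, we have

$$
D+m=\begin{pmatrix}A&-\frac12\Pi\\[2pt] \frac12\Pi&\tilde A^*\end{pmatrix}.
$$

Here $A$ is the operator $D+m$ on the positive half, $\tilde A$ is the same function of the reflected links, and $\Pi$ projects on the two boundary layers. For $m>0$,

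$$
\det(D+m)=\det A\;\overline{\det\tilde A}\;\det\!\Big(1+\tfrac14(\Pi\tilde A^{-1}\Pi)^*(\Pi A^{-1}\Pi)\Big).
$$

By the Cauchy–Binet formula this is a sum of terms $g(U)\overline{g(\vartheta U)}$, with $g$ depending on the positive half only. The weight of each crossing plaquette is also such a sum, and products of such sums have the same form. Thus $\mathbb P$ is reflection positive on gauge-invariant observables. The case $m=0$ follows by continuity. By symmetry the same holds for every spatial plane between two layers of sites.

The chessboard estimate [17, Theorem 4.1] now applies in the following form. Let the torus be divided into $N_b$ congruent blocks, with an even number in each direction. Let $\mathcal E$ be a gauge-invariant event in a block which is symmetric under the reflections of the block. Then

$$
\mathbb P(\mathcal E\text{ occurs in }k\text{ given blocks})\le\mathbb P(\mathcal E\text{ occurs in all blocks})^{k/N_b}.
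$$
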